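\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}

\title{Meter Precision Determines the Price of Communication-Free Electric Vehicle Charging in Linearized Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coordinated charging of plug-in electric vehicles (PEVs) normally relies on a link to an aggregator. This paper determines how well the voltages of a distribution network can be protected without such a link, when each vehicle observes only its battery and its own voltage, read with worst-case error $\delta$. The network is linearized and may be radial or meshed. Driving patterns and base loads are arbitrary, provided that a clairvoyant central schedule serves the $N$ vehicles with some slack and with voltage drops of at most $V$, and that no single charger can cause a drop above $V$. For $\delta\le V/64$, the best worst-case ratio to $V$ that a communication-free algorithm can achieve is
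$\Theta(\min\{\log\tau,\,1+\log N/\log(V/\delta)\})$,
where $\tau\ge2$ is the number of slots in which the slack adds up to one battery. When the slack may be arbitrarily small, we find the ratio exactly in the limit of fine meters: for $N\approx(V/\delta)^\sigma$ with $\sigma$ not an integer, it tends to $\lfloor\sigma\rfloor+2$. In the main algorithm, the vehicles pause in a synchronized pattern and infer prices from the resulting voltage changes. It needs no forecast and no network model. It does need polynomially many readings per slot, and batteries larger than those of the central schedule by a logarithmic factor. The lower bound covers all randomized algorithms, with unlimited readings and batteries.
\end{abstract}

\section*{Nomenclature}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$V_1,V_2,V_3$}]
\item[$A_i(n)$] Energy used for driving by PEV $i$ in slot $n$.
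\item[$b_v(n)$] Voltage drop at bus $v$ without any PEV load.
\item[$E_i$] Battery size of PEV $i$ in the reference schedule.
\item[$N$] Number of PEVs.
\item[$P_i(n)$] Power drawn by PEV $i$, at most $P_i^{\max}$.
\item[$P_i^\star(n)$] Power drawn in the reference schedule.
\item[$Q$] Meter precision $V/\delta$.
\item[$R$] Sensitivity of voltage drops to loads.
\item[$U_i(n)$] Energy queue of PEV $i$ after slot $n$.
\item[$V$] Bound on the drops of the reference schedule.
\item[$y_v(n)$] Voltage drop at bus $v$ in slot $n$.
\item[$\delta$] Largest error of a voltage reading.
\item[$\theta_i,\pi_i$] Bid and price of PEV $i$.
\item[$\kappa_i$] Charging efficiency times slot length.
\item[$\tau$] Slack parameter of the reference schedule.
\item[$\chi_i(n)$] One if PEV $i$ is plugged in, zero otherwise.
\end{IEEEdescription}

\section{Introduction}

\IEEEPARstart{L}{arge} numbers of plug-in electric vehicles (PEVs) can pull the voltage of a residential feeder below its limits unless their charging is coordinated. Coordination is difficult because trips, household loads and renewable generation are hard to predict. Li, Cui, Negi, Franchetti and Ili\'c \cite{li11} showed that forecasts can be dispensed with. In their algorithm each vehicle compares its energy queue with a reference signal from an aggregator. On every sample path with some slack, the load variance then approaches the day-ahead optimum as the queues are allowed to grow.

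That analysis does not model the feeder. A sequel \cite{li12} adds voltage limits, but a central operator must then collect all loads and solve an optimal power flow in each slot. One detail of \cite{li11} points the other way. At convergence its reference signal is a constant multiple of the total load. If all customers share one line, so is the voltage drop, and the vehicles could read the signal at the plug. On a real feeder, however, each vehicle sees a different voltage, and one near the substation barely notices the state of the far end. This raises the question studied here: \emph{how much of the aggregator's work can the network itself do?}

The main contribution is a tight answer in the linearized model. Suppose that a central schedule with full knowledge of the future keeps all voltage drops within $V$, and has one spare battery's worth of energy per vehicle every $\tau$ slots. Suppose also that no single charger can cause a drop above $V$. Let $N$ vehicles act without exchanging messages, using meters with worst-case error $V/Q$. For $Q\ge64$ and $\tau\ge2$, the smallest multiple of $V$ that they can guarantee while keeping their queues stable is
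\begin{equation}
\Theta\Big(\min\Big\{\ln\tau,\ 1+\frac{\ln N}{\ln Q}\Big\}\Big).
\label{eq:law}
\end{equation}
With $\tau$ unrestricted we also find the exact limit. If $N=\lfloor Q^\sigma\rfloor$ with $\sigma$ not an integer, the multiple tends to $\lfloor\sigma\rfloor+2$ as $Q\to\infty$. In this limit, \emph{each factor $Q$ in fleet size costs exactly one more $V$ of voltage drop}. The upper bounds hold on all radial and meshed networks, and the lower bound already holds on a line.

The main algorithm is a call-and-answer protocol. One group of vehicles pauses. Those who notice the voltage rise pause in reply, and members of the first group who receive only a weak reply leave it. Since the network is reciprocal, the measured rises can serve as prices. The protocol needs a common clock and polynomially many readings per slot, and its queues exceed the batteries of the central schedule by a logarithmic factor. The number of readings is far too large for direct use, so the result concerns what voltage measurements make possible in principle.

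Voltage-based chargers have been designed and tested by simulation \cite{alawami16,shafiq20}. For reactive power, the equilibria of local controllers have been characterized \cite{zhou18}. It is also known that local control can fail where coordination succeeds \cite{zhang13,bolognani19}, and the gap has been measured on test systems \cite{matt23,kazi26}. Sending data through the bus voltage was proposed in \cite{powertalk}. We know of no published worst-case ratio between communication-free and central charging, or of its dependence on meter precision.

Several of our tools are borrowed. The sample-path drift argument follows \cite{neely10,li11}, with exponential potentials as in on-line routing \cite{aspnes97}. The inner iteration is on-line gradient descent \cite{zinkevich03}. The removal of callers resembles peeling for dense subgraphs \cite{charikar00}, and Lemma~\ref{lem:passive} uses the exponential device of Uchiyama's lemma (see \cite{ptw07}). The lower bound adapts the nested instances of Azar, Naor and Rom \cite{azar95}, with distance from the substation in place of arrival time.

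Section~\ref{sec:model} sets up the model, and Section~\ref{sec:alg} gives the algorithms and their guarantees. Section~\ref{sec:case} studies a worst-case feeder and derives (\ref{eq:law}). Section~\ref{sec:concl} concludes, and the proofs are in the appendices.

\section{Assumptions and Modeling}
\label{sec:model}

\subsection{Battery State Model}

We use the queueing model of \cite{li11}. The energy missing from the battery of PEV $i$ evolves as
\begin{equation}
U_i(n)=U_i(n-1)-\kappa_iP_i(n)+A_i(n),
\label{eq:queue}
\end{equation}
where $0\le P_i(n)\le\chi_i(n)P_i^{\max}$ and $\kappa_iP_i(n)\le U_i(n-1)$. The consumption $A_i(n)\ge0$ and the availability $\chi_i(n)\in\{0,1\}$ follow no probabilistic law. The queues are \emph{stable} if $U_i(n)/n\to0$ for all $i$. A uniform bound on $U_i(n)$ is a sufficient battery capacity.

\subsection{Network Model}

The network is a finite connected graph with positive line resistances $r_{vw}$. Bus $0$ is the substation. For a vector $f$ on the other buses, put $f_0=0$ and
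\[
(\cL f)_v=\sum_{w\sim v}\frac{f_v-f_w}{r_{vw}},\qquad R=\cL^{-1}.
\]
The matrix $R$ is symmetric and has nonnegative entries. Each PEV charges at a fixed bus other than $0$, and a PEV index in place of a bus index stands for that bus. The voltage drops are
\begin{equation}
y_v(n)=b_v(n)+\sum_iR_{vi}P_i(n).
\label{eq:drop}
\end{equation}
On a radial feeder this is the linearized branch flow model \cite{baran89,zhou18}. On a meshed graph it is the linearization of a resistive network.

The base drop $b_v(n)\ge0$ is arbitrary, but constant within a slot. It accounts for all other active and reactive loads. Distributed generation can be included by measuring drops from the highest base voltage.

\subsection{The Reference Schedule}

An instance is \emph{admissible} for $V>0$ and $\tau\ge1$ if three conditions hold.

First, some schedule with $0\le P_i^\star(n)\le\chi_i(n)P_i^{\max}$ satisfies
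\begin{equation}
b_v(n)+\sum_iR_{vi}P_i^\star(n)\le V\quad\text{for all }v,n.
\label{eq:ref}
\end{equation}
This \emph{reference schedule} may depend on the entire future.

Second, for given numbers $E_i\ge\max\{\kappa_iP_i^{\max},U_i(0)\}$ and all $0\le n_1<n_2$,
\begin{equation}
\sum_{n=n_1+1}^{n_2}\Big(A_i(n)+\frac{E_i}{\tau}-\kappa_iP_i^\star(n)\Big)\le E_i.
\label{eq:slack}
\end{equation}
Thus a battery of size $E_i$ would suffice for the reference even if consumption rose by $E_i/\tau$ per slot. The strictly feasible daily schedules of \cite{li11}, with $T$ slots per day and slack $\varepsilon$ per slot, satisfy (\ref{eq:slack}) whenever $E_i\ge2T(\sup_nA_i(n)+\varepsilon)$ and $\tau\ge\max_iE_i/\varepsilon$.

Third, one charger alone cannot exceed $V$ at the weakest bus that hosts a PEV:
\begin{equation}
R_{\max}P_i^{\max}\le V\ \text{ for all }i,\qquad R_{\max}=\max_{\text{PEVs }j}R_{jj}.
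\label{eq:small}
\end{equation}

\subsection{Communication-Free Algorithms}

Each slot begins with finitely many synchronized steps of negligible duration. In a step, PEV $i$ draws a trial power in $[0,\chi_i(n)P_i^{\max}]$. It then reads the resulting drop at its own bus, with an arbitrary error of absolute value at most $\delta$. After these steps it commits to $P_i(n)$. We call $Q=V/\delta$ the \emph{meter precision}.

An algorithm is \emph{communication-free} if the actions of a PEV depend only on
\begin{itemize}
\item its own past readings and initial queue,
\item its own sequences $A_i$ and $\chi_i$, including their future,
\item static data, namely the network, $V$, $\delta$, $\tau$, and the locations and parameters of all PEVs, and
\item a random seed shared by all PEVs.
\end{itemize}
The definition is generous in order to strengthen the lower bound. Our algorithms use much less.

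Let $\rho(N,Q,\tau)$ be the infimum of the numbers $c$ for which some communication-free algorithm keeps the queues stable and all $y_v(n)\le cV$. This must hold with probability one, on every admissible instance with at most $N$ PEVs, and for all meter errors. We call $\rho$ the \emph{price of communication-free charging}.

\section{Communication-Free PEV Charging}
\label{sec:alg}

\subsection{The Charging Algorithm}

Fix $\alpha\in(0,1]$ and let $\gamma=\frac13\ln(1+\alpha)$. In Algorithm~\ref{alg:main}, each PEV turns its queue into a bid. It raises its trial power when the bid exceeds its price, and lowers it otherwise.

\begin{algorithm}
\caption{\bf Charging by PEV $i$ in Slot $n$}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $\theta_i(n)\gets\exp(\gamma U_i(n-1)/E_i)$ and $x_i^1\gets0$. The PEV is \emph{active} if $\chi_i(n)=1$ and $U_i(n-1)\ge\kappa_iP_i^{\max}$.
\FOR{rounds $r=1,\dots,J$}
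\STATE If plugged in, draw $x_i^r$ and obtain a price $\pi_i^r\ge0$ from the pricing rule. Otherwise set $\pi_i^r\gets0$.
\STATE If active, let $x_i^{r+1}$ be the point of $[0,P_i^{\max}]$ nearest to
\[
x_i^r+\frac{P_i^{\max}}{J}\big(\theta_i(n)-\pi_i^r\big).
\]
Otherwise set $x_i^{r+1}\gets0$.
\ENDFOR
\STATE Charge at $P_i(n)\gets\frac1J\sum_{r=1}^Jx_i^r$.
\end{algorithmic}
\end{algorithm}

To describe the pricing rule, fix a round with trial powers $x$. For a set $X$ of PEVs, write
\[
u_X(v)=\sum_{j\in X}R_{vj}x_j,\qquad x(X)=\sum_{j\in X}x_j
\]
for the drop that $X$ causes and for its total power. When the members of $X$ \emph{pause}, the drop at $v$ falls by $u_X(v)$. PEV $i$ subtracts its reading during the pause from its reading before the pause, and then subtracts $2\delta$. This gives an estimate with
\begin{equation}
u_X(i)-4\delta\le\hat u_X(i)\le u_X(i).
\label{eq:est}
\end{equation}
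Algorithm~\ref{alg:price} compares such estimates with the two thresholds
\[
\lambda=4\delta/\alpha,\qquad s=(1+\alpha)^2V.
\]
A PEV needs to know only whether it belongs to each set itself.

\begin{algorithm}
\caption{\bf Call-and-Answer Pricing}
\label{alg:price}
\begin{algorithmic}[1]
\STATE All plugged-in PEVs join the set $\cC_0$ of callers and set $\pi_i\gets0$.
\FOR{$t=1,\dots,L$}
\STATE {\bf Call:} $\cC_{t-1}$ pauses. Each plugged-in PEV $i$ with $\hat u_{\cC_{t-1}}(i)\ge\lambda$ joins the set $\cH_t$ of hearers and adds $\hat u_{\cC_{t-1}}(i)/V$ to $\pi_i$.
\STATE {\bf Answer:} $\cH_t$ pauses. The callers that remain are
\[
\cC_t=\{j\in\cC_{t-1}:\hat u_{\cH_t}(j)\ge s\}.
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

For very large fleets we use a second rule, \emph{passive pricing}. PEV $i$ takes one reading $\hat y_i$ per round and sets
\begin{equation}
\pi_i=\min\big\{22\tau^2,\ e^{(\hat y_i+\delta)/\Lambda}\big\},\qquad\Lambda=2eV+2\delta.
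\label{eq:passive}
\end{equation}

\subsection{Discussions on the Charging Algorithm}

\subsubsection{Why Pauses Give Prices}
By the symmetry of $R$, the rise that PEV $i$ sees when the callers pause equals the power-weighted drop that one unit of its own load imposes on them. An aggregator would compute this sensitivity from a network model. Here the PEV measures it. We use the symmetry in the form
\begin{equation}
\sum_{i\in X}x_iu_Y(i)=\sum_{j\in Y}x_ju_X(j).
\label{eq:recip}
\end{equation}

\subsubsection{Why Calls Need Answers}
A caller's drop may come mostly from distant PEVs that cannot hear it. Charging its neighbors a high price could then starve them to no purpose. The answer step keeps a caller only if the hearers alone cause more drop at its bus than the whole reference schedule does.

\subsubsection{What Goes Unnoticed}
Suppose that one group imposes a drop of order $V$ on another but cannot hear it. By (\ref{eq:recip}), the first group draws at least of order $Q$ times as much power. A fleet of $N$ vehicles has room for only about $\ln N/\ln Q$ such layers.

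\subsubsection{Information and Timing}
The algorithm is deterministic and myopic, and it uses neither the topology nor the resistances. The PEVs share only a clock and a few constants. The guarantees below concern the committed powers. A single round may have a larger drop, although the average over the rounds equals $y_v(n)$ and pauses only lower it.

\subsection{Performance Guarantees}

Let $\hat N=\sum_i(E_i/\kappa_i)/\min_i(E_i/\kappa_i)$, which equals $N$ for identical vehicles.

\begin{theorem}
\label{thm:call}
Suppose that $q=\alpha^2Q/8\ge1$. Run Algorithm~\ref{alg:main} with call-and-answer pricing, $L=\lceil8\tau\hat NNQ\rceil$ and $J=(LN)^2$. Then, on every admissible instance and for all meter errors,
\begin{equation}
U_i(n)\le\frac{E_i}{\gamma}\ln(8\tau\hat N)\quad\text{for all }i,n,
\label{eq:Ubound}
\end{equation}
and for every integer $K\ge1$, every bus and every slot,
\begin{equation}
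y_v(n)\le b_v(n)+\big((1+5\alpha)K+Nq^{-K}\big)V.
\label{eq:ybound}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:call}.
\end{IEEEproof}

The voltage bound (\ref{eq:ybound}) does not depend on the slack. The next bound does not depend on the size of the fleet or of the network, and it does not use (\ref{eq:small}).

\begin{theorem}
\label{thm:passive}
Run Algorithm~\ref{alg:main} with passive pricing, $\alpha=1$ and $J=\lceil(46\tau^3)^2\rceil$. Then, on every admissible instance, for all meter errors and all $i,v,n$,
\[
U_i(n)\le\frac{E_i}{\gamma}\ln(46\tau^3),\qquad
y_v(n)\le4(eV+\delta)\ln(8\tau).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:passive}.
\end{IEEEproof}

\section{Case Study: A Worst-Case Feeder}
\label{sec:case}

This case study is analytical. It exhibits a feeder that is hard for every communication-free algorithm.

\subsection{Setup}
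\label{sec:setup}

Fix integers $K\ge1$ and $m\ge2$, and a charger rating $P$. Put $B=\lceil Q\rceil+1$ and $T=m^K+1$.

\subsubsection{Feeder}
Buses $1,\dots,K+1$ lie along a line in this order. The total resistance from the substation to bus $k$ is $R_{kk}=B^{k-K}V/P$. Hence $R_{jk}=R_{jj}$ for $j\le k$.

\subsubsection{PEV Specifications}
Each bus $k\le K$ hosts $B^{K-k}$ PEVs. All have $P_i^{\max}=P$, $\kappa_i=1$, $E_i=TP$ and $U_i(0)=0$.

\subsubsection{Driving Patterns and Base Load}
A day has $T$ slots, and all days are identical. Let $I_1=\{2,\dots,T\}$. For $k=1,\dots,K$, cut $I_k$ into $m$ equal intervals and let $I_{k+1}$ be one of them. Then $I_{K+1}$ is a single slot, and each choice of that slot gives one instance.

The PEVs at bus $k$ are plugged in during $I_k$. In slot $1$ each of them consumes
\[
a_k=\frac{m-1}{m+1}|I_k|P.
\]
The only base load is $P/B$, drawn at bus $K+1$ during $I_{K+1}$.

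\subsection{The Lower Bound}

\begin{theorem}
\label{thm:lower}
These instances have at most $(Q+3)^{K-1}$ PEVs and are admissible for every $\tau\ge(m+1)T^2$. There are meter errors bounded by $\delta$ such that any communication-free algorithm that is almost surely stable on all of the instances satisfies, on at least one of them,
\[
\limsup_{n\to\infty}\mathbb E\,y_{K+1}(n)\ge\Big(1+K\,\frac{m-1}{m+1}\Big)V.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

The days repeat, so an aggregator could learn the reference schedule on the first day and follow it afterwards. The loss is therefore due to missing communication, and forecasts play no part in it. The theorem does rely on worst-case errors, since independent zero-mean noise could be averaged away.

\subsection{The Price of Communication-Free Charging}

The three theorems combine into the main result.

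\begin{theorem}
\label{thm:main}
(a) There are absolute constants $c_1,c_2>0$ such that, for all $N\ge1$, $Q\ge64$ and $\tau\ge2$,
\[
c_1\le\frac{\rho(N,Q,\tau)}{\min\{\ln\tau,\ 1+\ln N/\ln Q\}}\le c_2.
\]
(b) For every $\sigma>0$ that is not an integer,
\[
\lim_{Q\to\infty}\ \sup_{\tau\ge1}\ \rho(\lfloor Q^\sigma\rfloor,Q,\tau)=\lfloor\sigma\rfloor+2.
\]
If only instances with $b\equiv0$ are allowed, the limit is $\lfloor\sigma\rfloor+1$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

One unit of the price in (b) comes from base drop that no PEV can observe. Without base drop, a fleet of size $Q^\sigma$ with $\sigma<1$ asymptotically needs no more voltage drop than the clairvoyant central schedule.

\section{Conclusion}
\label{sec:concl}

In linearized networks with bounded meter errors, we determined the price of communication-free charging up to a constant factor, as a function of fleet size, meter precision and slack. For fine meters and unrestricted slack we determined its exact limit. Vehicles that know nothing about the network can attain this limit, given logarithmically larger batteries. Two questions remain open. One is whether polylogarithmically many readings per slot suffice. The other is whether the results extend to the nonlinear AC equations, where reciprocity is only approximate.

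\appendices

\section{Proof of Theorem \ref{thm:call}}
\label{app:call}

We write $\langle\cdot\rangle$ for the average over the $J$ rounds of a slot. The first two lemmas hold for either pricing rule.

\subsection{Stability}

\begin{lemma}
\label{lem:regret}
Suppose that PEV $i$ is active in slot $n$, and that its bid and prices in this slot are at most $\sqrt J$. Then for every $c\in[0,P_i^{\max}]$,
\begin{equation}
\theta_i(n)\big(P_i(n)-c\big)\ge\langle\pi_i(x_i-c)\rangle-P_i^{\max}.
\label{eq:regret}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $\eta=P_i^{\max}/J$ and $d_r=\theta_i(n)-\pi_i^r$, so that $d_r^2\le J$. Projection onto $[0,P_i^{\max}]$ does not increase the distance to $c$. Hence
\[
(x_i^{r+1}-c)^2\le(x_i^r-c)^2+2\eta d_r(x_i^r-c)+\eta^2J.
\]
Summing over $r$ gives
\[
\sum_rd_r(x_i^r-c)\ge-\frac{(P_i^{\max})^2}{2\eta}-\frac{\eta J^2}{2}=-JP_i^{\max}.
\]
Division by $J$ gives the claim.
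\end{IEEEproof}

Define $U_i^\star(0)=0$ and
\[
U_i^\star(n)=\big(U_i^\star(n-1)+A_i(n)+E_i/\tau-\kappa_iP_i^\star(n)\big)_+.
\]
This is either zero or one of the sums in (\ref{eq:slack}), so $0\le U_i^\star(n)\le E_i$. Let $z_i(n)=(U_i(n)-U_i^\star(n))/E_i$. Then $z_i(0)\le1$, and
\begin{gather}
U_i(n)/E_i-1\le z_i(n)\le U_i(n)/E_i,\label{eq:zU}\\
z_i(n)+\frac1\tau\le z_i(n-1)+\frac{\kappa_i}{E_i}\big(P_i^\star(n)-P_i(n)\big).\label{eq:z}
\end{gather}
The last term of (\ref{eq:z}) lies in $[-1,1]$. Our Lyapunov functions are weighted sums of
\[
F_i(n)=\frac{E_i}{\kappa_i}e^{\gamma z_i(n)}.
\]

\begin{lemma}
\label{lem:drift}
If the bid and prices of PEV $i$ in slot $n$ are at most $\sqrt J$, then
\begin{multline}
e^{\gamma/\tau}F_i(n)-F_i(n-1)\le2\gamma P_i^{\max}\\
-\gamma e^{-2\gamma}\big\langle\pi_i\big(x_i-(1+\alpha)P_i^\star(n)\big)\big\rangle.
\label{eq:drift}
\end{multline}
\end{lemma}
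\begin{IEEEproof}
By (\ref{eq:z}) and the mean value theorem, the left side is at most $\gamma e^{\gamma\xi}(P_i^\star(n)-P_i(n))$ for some $\xi$ with $|\xi-z_i(n-1)|\le1$. Recall that $e^{3\gamma}=1+\alpha\le2$.

Suppose the PEV is not active. Then $x_i=0$ in all rounds, so the right side is at least $2\gamma P_i^{\max}$. If it is unplugged, then $P_i^\star(n)=0$. If it is plugged in, then $U_i(n-1)<E_i$, so $\xi\le2$ and $e^{\gamma\xi}\le2$. The claim holds in both cases.

Suppose it is active. By (\ref{eq:zU}), $e^{\gamma\xi}=\beta\theta_i(n)$ with $e^{-2\gamma}\le\beta\le e^\gamma$. Multiplying (\ref{eq:regret}) by $\beta$, with $c=P_i^\star(n)$, gives
\begin{multline*}
e^{\gamma\xi}\big(P_i^\star(n)-P_i(n)\big)\\
\le2P_i^{\max}-e^{-2\gamma}\langle\pi_ix_i\rangle+e^\gamma\langle\pi_i\rangle P_i^\star(n).
\end{multline*}
Since $e^\gamma=e^{-2\gamma}(1+\alpha)$, this proves (\ref{eq:drift}).
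\end{IEEEproof}

The next lemma controls the last term of (\ref{eq:drift}) after summation over the fleet.

\begin{lemma}
\label{lem:valid}
For any trial powers $x$ in slot $n$, the prices of Algorithm~\ref{alg:price} satisfy $0\le\pi_i\le LN$ and
\[
\sum_i\pi_i\big(x_i-(1+\alpha)P_i^\star(n)\big)\ge-2\sum_iP_i^{\max}.
\]
\end{lemma}
\begin{IEEEproof}
Since $R$ is positive definite, $R_{ij}\le R_{\max}$ for all PEVs $i,j$. So (\ref{eq:small}) gives $u_X(i)\le NV$ for every set $X$, and $\pi_i\le LN$.

Fix $t$ and abbreviate $\hat u=\hat u_{\cC_{t-1}}$. For $i\in\cH_t$ we have $4\delta\le\alpha\hat u(i)$, so $u_{\cC_{t-1}}(i)\le(1+\alpha)\hat u(i)$ by (\ref{eq:est}). Every $j\in\cC_t$ has $u_{\cH_t}(j)\ge s$. Therefore (\ref{eq:recip}) gives
\begin{align*}
\sum_{i\in\cH_t}\hat u(i)x_i&\ge\frac1{1+\alpha}\sum_{j\in\cC_{t-1}}x_ju_{\cH_t}(j)\\
&\ge(1+\alpha)V\,x(\cC_t).
\end{align*}
By the symmetry of $R$, (\ref{eq:ref}) and $b\ge0$,
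\[
\sum_{i\in\cH_t}\hat u(i)P_i^\star(n)\le\sum_{j\in\cC_{t-1}}x_j\sum_iR_{ji}P_i^\star(n)\le V\,x(\cC_{t-1}).
\]
Thus step $t$ contributes at least $(1+\alpha)(x(\cC_t)-x(\cC_{t-1}))$ to the sum in the lemma. These terms telescope to at least $-2x(\cC_0)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (\ref{eq:Ubound})]
Let $F(n)=\sum_iF_i(n)$, $\bar E=\sum_iE_i/\kappa_i$ and $\bar\theta=8\tau\hat N$. We show by induction that $F(n)\le4\tau\bar E$. This holds at $n=0$, since $z_i(0)\le1$.

If it holds at $n-1$, then $e^{\gamma z_i(n-1)}\le4\tau\hat N$. By (\ref{eq:zU}), $\theta_i(n)\le\bar\theta\le\sqrt J$. Lemmas~\ref{lem:drift} and~\ref{lem:valid} now apply, and $\sum_iP_i^{\max}\le\bar E$ gives
\[
e^{\gamma/\tau}F(n)\le F(n-1)+4\gamma\bar E\le4\tau\bar E\,(1+\gamma/\tau).
\]
This completes the induction. Hence $\theta_i(n)\le\bar\theta$ for all $n$, which is (\ref{eq:Ubound}).
\end{IEEEproof}

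\subsection{Voltage Drop}

We need the standard maximum principle.

\begin{lemma}
\label{lem:max}
If $c\ge0$ and $u_X(j)\le c$ for all $j\in X$, then $u_X(v)\le c$ at every bus. In particular, $R_{vj}\le R_{jj}$.
\end{lemma}
\begin{IEEEproof}
Suppose the maximum of $u_X$ exceeds $c$. A maximizing bus $v$ hosts no member of $X$, so $(\cL u_X)_v=0$ and all its neighbors are maximizers too. By connectivity the substation is a maximizer. This is impossible, because its drop is zero. For the last claim, apply the same argument to a unit load at the bus of $j$.
\end{IEEEproof}

Fix a round. Let $\cS$ be the set of plugged-in PEVs that miss at least one call, meaning that they lie outside $\cH_t$ for some $t\le L$. Put $\lambda'=\lambda+4\delta$ and $s'=s+4\delta$.

\begin{lemma}
\label{lem:sparse}
Every $X\subseteq\cS$ satisfies
\begin{equation}
\sum_{i\in\cS}x_i\big(u_X(i)-\lambda'\big)_+\le s'\,x(X).
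\label{eq:sparse}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $G(X)$ be the left side minus the right side. Suppose the claim fails, and take $X\subseteq\cS$ minimal under inclusion with $G(X)>0$. Then the set
\[
Y=\{i\in\cS:u_X(i)>\lambda'\}
\]
is nonempty. Removing $j$ from $X$ lowers $u_X(i)$ by $R_{ij}x_j$, and this affects only the terms with $i\in Y$. So for every $j\in X$,
\[
0<G(X)-G(X\setminus\{j\})\le x_j\big(u_Y(j)-s'\big),
\]
and therefore $u_Y(j)>s'$.

We have $X\subseteq\cC_0$. Suppose that $X\subseteq\cC_{t-1}$. By (\ref{eq:est}), each $i\in Y$ has $\hat u_{\cC_{t-1}}(i)\ge u_X(i)-4\delta>\lambda$, so $Y\subseteq\cH_t$. Each $j\in X$ then has $\hat u_{\cH_t}(j)\ge u_Y(j)-4\delta>s$, so $X\subseteq\cC_t$. By induction the members of $Y$ hear every call. This contradicts $\emptyset\ne Y\subseteq\cS$.
\end{IEEEproof}

\begin{lemma}
\label{lem:levels}
For every bus $v$ and every integer $K\ge1$,
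\[
u_\cS(v)\le\big((1+\tfrac92\alpha)K+Nq^{-K}\big)V.
\]
\end{lemma}
\begin{IEEEproof}
Let $\ell=s'+\alpha V$. The assumption $q\ge1$ means $4\delta\le\alpha^2V/2$, so $\ell\le(1+\frac92\alpha)V$. Define $\cS_0=\cS$ and
\[
\cS_k=\{j\in\cS:u_\cS(j)>k\ell\},\qquad k\ge1.
\]
By Lemma~\ref{lem:max}, at every bus and for every $k\ge0$,
\begin{equation}
u_{\cS\setminus\cS_k}\le k\ell.
\label{eq:low}
\end{equation}
Hence for $k\ge1$ and $j\in\cS_k$,
\[
u_{\cS_{k-1}}(j)=u_\cS(j)-u_{\cS\setminus\cS_{k-1}}(j)>\ell.
\]
Apply (\ref{eq:sparse}) to $X=\cS_k$, keep only the terms with $i\in\cS_{k-1}$, and use (\ref{eq:recip}):
\begin{align*}
s'\,x(\cS_k)&\ge\sum_{i\in\cS_{k-1}}x_i\big(u_{\cS_k}(i)-\lambda'\big)\\
&=\sum_{j\in\cS_k}x_ju_{\cS_{k-1}}(j)-\lambda'x(\cS_{k-1})\\
&\ge\ell\,x(\cS_k)-\lambda'x(\cS_{k-1}).
\end{align*}
Since $\ell-s'=\alpha V$ and $\lambda'\le8\delta/\alpha$, it follows that $x(\cS_k)\le x(\cS_{k-1})/q$. By Lemma~\ref{lem:max} and (\ref{eq:small}),
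\[
u_{\cS_K}(v)\le R_{\max}\,x(\cS)\,q^{-K}\le NVq^{-K}.
\]
Adding (\ref{eq:low}) with $k=K$ finishes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (\ref{eq:ybound})]
It remains to account for the PEVs outside $\cS$, a set that changes from round to round. A plugged-in PEV outside $\cS$ hears all $L$ calls. Its price is therefore at least
\[
L\lambda/V=4L/(\alpha Q)\ge4\bar\theta N/\alpha.
\]
Taking $c=0$ in (\ref{eq:regret}) gives $\langle\pi_ix_i\rangle\le2\bar\theta P_i^{\max}$. This also holds for inactive PEVs, whose trial powers are zero. Thus
\[
\big\langle x_i\mathbf 1\{i\notin\cS\}\big\rangle\le\frac{\alpha P_i^{\max}}{2N}.
\]
Since $R_{vi}P_i^{\max}\le V$ by Lemma~\ref{lem:max} and (\ref{eq:small}), we obtain
\[
y_v(n)-b_v(n)=\sum_iR_{vi}\langle x_i\rangle\le\langle u_\cS(v)\rangle+\frac{\alpha V}{2}.
\]
Lemma~\ref{lem:levels} and $K\ge1$ now give (\ref{eq:ybound}).
\end{IEEEproof}

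\section{Proof of Theorem \ref{thm:passive}}
\label{app:passive}

Here $\alpha=1$ and $\gamma=\frac13\ln2$. All prices are at most $\Pi=22\tau^2\le\sqrt J$. We keep the notation $z_i$ and $F_i$.

\subsection{Stability}

Let $\bar z=\gamma^{-1}\ln(23\tau^3)\ge1$. We show by induction that $z_i(n)\le\bar z+1$, which is true at $n=0$. Assume it at $n-1$. Then (\ref{eq:zU}) gives $\theta_i(n)\le e^{\gamma(\bar z+2)}\le46\tau^3\le\sqrt J$.

If $z_i(n-1)\le\bar z$, or if the PEV is unplugged, the claim follows from (\ref{eq:z}). Otherwise $U_i(n-1)\ge E_i$, so the PEV is active, and $\theta_i(n)\ge23\tau^3$. Taking $c=P_i^{\max}$ in (\ref{eq:regret}) gives
\[
P_i^{\max}-P_i(n)\le\frac{(\Pi+1)P_i^{\max}}{\theta_i(n)}\le\frac{P_i^{\max}}{\tau}.
\]
Then (\ref{eq:z}) yields $z_i(n)\le z_i(n-1)$, which completes the induction. All bids are thus at most $46\tau^3$, which is the stated queue bound.

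\subsection{Voltage Drop}

Let $g(t)=e^t$ for $t\le\ln\Pi$, and continue $g$ linearly with slope $\Pi$. Then $g$ is positive, convex and strictly increasing. Its derivative $g'(t)=\min\{\Pi,e^t\}$ satisfies $g'(t+1)\le e\,g'(t)$.

\begin{lemma}
\label{lem:passive}
Let $x$ be the trial powers of a round in slot $n$, and let $y$ be the resulting drops. Then for every bus $v$,
\[
\sum_iR_{vi}\pi_i\big(x_i-2P_i^\star(n)\big)\ge\Lambda\big(g(y_v/\Lambda-1)-1\big).
\]
\end{lemma}
\begin{IEEEproof}
Define
\[
f_w=\frac1\Lambda\sum_iR_{wi}\big(x_i-2eP_i^\star(n)\big),\qquad\psi_w=g(f_w)-1.
\]
Both vanish at the substation. From $b\ge0$ and (\ref{eq:ref}),
\[
\frac{y_w}{\Lambda}\ge f_w\ge\frac{y_w-2eV}{\Lambda}=\frac{y_w+2\delta}{\Lambda}-1.
\]
A plugged-in PEV $i$ at bus $w$ has $y_w\le\hat y_i+\delta\le y_w+2\delta$. By (\ref{eq:passive}), therefore, $g'(f_w)\le\pi_i\le e\,g'(f_w)$.

Convexity gives $\psi_w-\psi_{w'}\le g'(f_w)(f_w-f_{w'})$ for each neighbor $w'$ of $w$. Hence
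\begin{align*}
\Lambda(\cL\psi)_w&\le g'(f_w)\sum_{i\text{ at }w}\big(x_i-2eP_i^\star(n)\big)\\
&\le\sum_{i\text{ at }w}\pi_i\big(x_i-2P_i^\star(n)\big),
\end{align*}
where unplugged PEVs contribute zero. Multiply by $R_{vw}\ge0$ and sum over $w$. The left side becomes $\Lambda\psi_v$, and $f_v\ge y_v/\Lambda-1$ finishes the proof.
\end{IEEEproof}

By (\ref{eq:slack}), the average of $P_i^\star$ over the first $n$ slots is at least $(E_i/\kappa_i)(1/\tau-1/n)$. Averaging (\ref{eq:ref}) and letting $n\to\infty$ gives
\[
\sum_iR_{vi}P_i^{\max}\le\sum_iR_{vi}E_i/\kappa_i\le\tau V.
\]
Fix a bus $v$ and let $W(n)=\sum_iR_{vi}F_i(n)$. Then $W(0)\le2\tau V\le2\tau^2\Lambda$.

Sum (\ref{eq:drift}) with weights $R_{vi}$, and apply Lemma~\ref{lem:passive} and Jensen's inequality over the rounds. Using $2\tau V+\Lambda\le2\tau\Lambda$ and $\frac12\le e^{-2\gamma}\le1$, we get
\[
e^{\gamma/\tau}W(n)\le W(n-1)+2\gamma\tau\Lambda-\frac{\gamma\Lambda}{2}\,g\Big(\frac{y_v(n)}{\Lambda}-1\Big).
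\]
Dropping the last term shows by induction that $W(n)\le2\tau^2\Lambda$ for all $n$. Dropping the left side instead then gives
\[
g\big(y_v(n)/\Lambda-1\big)\le4\tau^2/\gamma+4\tau\le22\tau^2=g(\ln\Pi).
\]
Hence $y_v(n)\le\Lambda\ln(22e\tau^2)\le2\Lambda\ln(8\tau)$, as claimed.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

\subsection{Admissibility}

The number of PEVs is
\[
1+B+\dots+B^{K-1}\le(B+1)^{K-1}\le(Q+3)^{K-1}.
\]
Condition (\ref{eq:small}) holds because $R_{KK}P=V$.

In the reference schedule, the PEVs at bus $k$ charge at full power during $I_k\setminus I_{k+1}$. At most one of the $K+1$ buses is then loaded in any slot. The load at bus $k$ is $B^{K-k}P$, and the largest drop it causes is $V$. This proves (\ref{eq:ref}).

A PEV at bus $k$ receives $a_k^\star=\frac{m-1}{m}|I_k|P\ge P$ per day. For $\tau\ge(m+1)T^2$,
\[
a_k^\star-a_k=\frac{a_k^\star}{m+1}\ge\frac{P}{m+1}\ge\frac{TE_i}{\tau}.
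\]
So the terms of (\ref{eq:slack}) have a nonpositive sum over any $T$ consecutive slots. Over fewer slots their sum is at most $a_k+TE_i/\tau\le a_k^\star\le E_i$. This proves (\ref{eq:slack}).

\subsection{The Drop at the Far End}

Let $p_j\le B^{K-j}P$ be the load at bus $j$ in some step, including the base load. Let every meter at bus $k\le K$ display $\sum_{j\le k}R_{jj}p_j$. Its error is
\[
R_{kk}\sum_{j>k}p_j\le V\sum_{j>k}B^{k-j}<\frac{V}{B-1}\le\delta.
\]
With these errors, the readings at buses $1,\dots,k$ depend only on the loads at those buses. The static data are the same in all instances. By induction over the steps, all actions at buses $1,\dots,k$ are therefore determined by the seed and by $I_1,\dots,I_k$.

Choose the instance uniformly at random, independently of the seed, and write $I_{K+1}=\{n^\star\}$. Given the seed and $I_1,\dots,I_k$, the slot $n^\star$ is uniform on $I_k$. Let $\bar p_k(n)$ be the committed load at bus $k$ in slot $n$ of the day, averaged over the first $D$ days. Then for $k\le K$,
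\[
\mathbb E\,\bar p_k(n^\star)=\frac1{|I_k|}\,\mathbb E\sum_{n\in I_k}\bar p_k(n).
\]
The sum on the right is the average energy delivered per day at bus $k$. It is bounded, and by stability and (\ref{eq:queue}) it tends almost surely to $B^{K-k}a_k$ as $D\to\infty$. Hence
\[
R_{kk}\,\mathbb E\,\bar p_k(n^\star)\to\frac{m-1}{m+1}V.
\]
The base load adds $V$ at bus $K+1$ in slot $n^\star$. So the expected drop at that bus and slot, averaged over $D$ days, tends to $(1+K\frac{m-1}{m+1})V$. There are finitely many instances, so on one of them the upper limit is at least this large.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

\begin{IEEEproof}[Part (a)]
In Theorem~\ref{thm:call} take $\alpha=1$, so that $q=Q/8\ge\sqrt Q$, and take $K=1+\lfloor2\ln N/\ln Q\rfloor$. Then $Nq^{-K}\le1$. Since $b_v(n)\le V$, we get $\rho\le8+12\ln N/\ln Q$. Theorem~\ref{thm:passive} gives $\rho\le11\ln(8\tau)\le44\ln\tau$. This proves the upper bound.

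For the lower bound, note first that $\rho\ge1$, since the base drop may equal $V$. Let
\[
K=\min\Big\{1+\Big\lfloor\frac{\ln N}{\ln(Q+3)}\Big\rfloor,\ \Big\lfloor\log_4\frac\tau7\Big\rfloor\Big\}.
\]
If $K\ge1$, then $(Q+3)^{K-1}\le N$ and $3(2^K+1)^2\le7\cdot4^K\le\tau$. Theorem~\ref{thm:lower} with $m=2$ gives $\rho\ge1+K/3$, and this inequality also holds when $K\le0$. Let $M$ be the minimum in the statement of (a). Then $K\ge M/2-3$, so $\rho\ge M/6$.
\end{IEEEproof}

\begin{IEEEproof}[Part (b)]
Let $K=\lfloor\sigma\rfloor+1$ and $N=\lfloor Q^\sigma\rfloor$, so that $K-1<\sigma<K$. For fixed $\alpha$, we have $Nq^{-K}\to0$ as $Q\to\infty$. Theorem~\ref{thm:call} therefore bounds the upper limit by $1+(1+5\alpha)K$, uniformly in $\tau$. Letting $\alpha\to0$ gives $K+1$.

For large $Q$ we also have $(Q+3)^{K-1}\le N$. Letting $m\to\infty$ in Theorem~\ref{thm:lower} gives $\sup_\tau\rho\ge K+1$.

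If $b\equiv0$, the bound from (\ref{eq:ybound}) is smaller by $V$. The proof of Theorem~\ref{thm:lower} still applies with the base load removed, and its bound is also smaller by $V$. The limit is then $K$.
\end{IEEEproof}

\end{document}
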